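# A Tight Capacity Threshold for Quadratic Knapsack Instances with Limited Independence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schauer proved that packing the lightest items is asymptotically optimal for quadratic knapsack instances with independent random profits in $[0,1]$, weights in $[0,1]$ and a capacity proportional to the number $n$ of items. We determine how far this extends when the quadratic profits are only $t$-wise independent. Fix $t\ge4$ and a non-degenerate profit distribution on $[0,1]$. Put $\tau=2\lfloor t/2\rfloor$ and let $L\to\infty$ be the largest number of items that fit. The heuristic is asymptotically optimal in probability on all such instances if and only if $L/n^{1/2+1/\tau}\to\infty$.

The main work is the lower bound. For every fixed $t\ge2$ and every fixed density in $(0,1)$ we construct a random graph whose edges are exactly $t$-wise independent and which contains, with high probability, a clique of order $n^{1/2+1/\tau}$. This order is best possible. We also show that for linear capacity the least independence that guarantees convergence in probability is 4-wise, and the least that guarantees almost sure convergence is 6-wise.

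**Keywords:** quadratic knapsack problem, asymptotic analysis, limited independence, hidden clique

## 1 Introduction

An instance of the quadratic knapsack problem (QKP) consists of $n$ items with weights $w_i$ and profits $P_i$, a profit $P_{ij}$ for every pair of items, and a capacity $c$. The task is to solve

$$
\max\Big\{\sum_{i=1}^nP_ix_i+\sum_{1\le i<j\le n}P_{ij}x_ix_j\ :\ \sum_{i=1}^nw_ix_i\le c,\ x\in\{0,1\}^n\Big\}.
$$

Algorithms for QKP are commonly tested on the random instances of Gallo et al. (1980); see Hochbaum et al. (2024) for a recent comparison. Schauer (2015) explained why good solutions of these instances are easy to find. Suppose that the quadratic profits are i.i.d. on $[0,1]$ with positive mean, the weights lie in $[0,1]$ and $c=\lambda n$. Then the ratio between the optimum and the value obtained by packing the lightest items tends to 1, in probability and almost surely. As an alternative he proposed instances with a hidden clique of size $\lfloor\sqrt n\rfloor$.

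His proof combines a Chernoff bound with a union bound over all sets of items, so it makes strong use of independence. His hidden clique instances give up both independence and the linear capacity. We ask how these two hypotheses trade off against each other. If any $t$ quadratic profits are distributed exactly as in a classical instance, how large must the knapsack be before the lightest items have to be a good solution?

Our main result, Theorem 5, answers this for every fixed $t\ge4$ and every fixed non-degenerate profit distribution. Put

$$
\tau=2\lfloor t/2\rfloor,\qquad k_t(n)=n^{1/2+1/\tau},
$$

and suppose that the number $L$ of items that fit tends to infinity. Convergence in probability is guaranteed for all weights if and only if $L/k_t(n)\to\infty$. Thus the threshold is $n^{3/4}$ for $t=4,5$, it is $n^{2/3}$ for $t=6,7$, and so on.

Sufficiency follows from a standard eigenvalue estimate. Necessity comes from Theorem 4, which hides a clique of order $k_t(n)$ without changing the joint law of any $t$ profits. Section 3 applies this to the usual classes of test instances and settles the case of linear capacity.

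### 1.1 Results for random graphs with limited independence

The closest earlier work is that of Alon and Nussboim (2008) on graphs with $t$-wise independent edges. For constant density, they showed that $\Theta(\log^2n)$-wise independence preserves the usual behaviour of the clique and independence numbers, and that $\Theta(\log n)$-wise independence bounds these numbers by $O(\sqrt n)$. For constant $t$ they constructed examples in which these numbers are $n^{\Omega(1)}$. The upper bound of order $k_t(n)$ comes from the trace method (see Füredi and Komlós (1981)), and we claim no novelty for it.

Another source of examples is the correction of almost $t$-wise independent distributions, studied by Alon et al. (2003) and O'Donnell and Zhao (2018). By the latter paper, a distribution with small Fourier weight on the levels $1,\dots,t$ is close in total variation to a $t$-wise independent one. For a clique of size about $k$ planted in $G(n,\frac12)$, this applies when $k=o(\sqrt n)$.

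No such argument can pass the order $\sqrt n$. Planting adds about $k^2/4$ edges, whereas pairwise independence forces the number of edges to have standard deviation $O(n)$. A larger clique has to be compensated by correlations in the rest of the graph. We know of no earlier construction that attains the exponent $1/2+1/\tau$ for any $t\ge4$.

Our construction has two steps. First we show that the joint cumulants of bounded edge variables can be prescribed freely within a box, whose side lengths depend on the connectivity of the underlying edge sets. Then we find cumulants in this box that cancel the effect of the clique exactly.

## 2 Asymptotic analysis

We write $\operatorname{cum}$ for the joint cumulant. It is multilinear, it vanishes if it has at least two arguments and one of them is constant, and it is determined by

$$
E\prod_{e\in S}N_e=\sum_{\pi}\prod_{U\in\pi}\operatorname{cum}(N_e:e\in U),\tag{1}
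$$

where $\pi$ runs over the partitions of $S$. We need the following form of Wick's formula (see Leonov and Shiryaev (1959) and Peccati and Taqqu (2011)).

**Theorem 1.** *Let the $G_e$ be independent standard normal variables, let $F_1,\dots,F_s$ be finite sets of indices, and write $G^F=\prod_{e\in F}G_e$. Then $\operatorname{cum}(G^{F_1},\dots,G^{F_s})$ is the number of perfect matchings of the disjoint union of $F_1,\dots,F_s$ that match only equal indices and induce a connected graph on $\{1,\dots,s\}$.*

Throughout, $t\ge2$ is fixed and $D$ is a fixed distribution on $[0,1]$ with mean $\mu>0$. In a *$t$-wise instance* every $P_{ij}$ has law $D$, and any $t$ of the $P_{ij}$ are independent. The linear profits are arbitrary in $[0,1]$. The weights, which lie in $[0,1]$, and the capacity are given numbers.

Following Schauer, let $L$ be the largest number of items that fit, $Z^A(n)$ the value of the $L$ lightest items, and $Z^*(n)$ the optimum. Ties between weights are broken by index.

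### 2.1 Large knapsacks

Let $\bar P$ be the symmetric matrix with zero diagonal and off-diagonal entries $P_{ij}-\mu$, and let $\|\bar P\|$ be its spectral norm. The value of a set $I$ of items differs from $\mu\binom{|I|}2+\sum_{i\in I}P_i$ by at most $\|\bar P\||I|/2$. Every feasible set has at most $L$ items. Hence, whenever the denominator on the right is positive,

$$
1\le\frac{Z^*(n)}{Z^A(n)}\le\frac{\mu(L-1)+\|\bar P\|+2}{\mu(L-1)-\|\bar P\|}.\tag{2}
$$

**Theorem 2.** *Every $t$-wise instance satisfies $P[\|\bar P\|\ge x]\le(\tau k_t(n)/x)^\tau$ for all $x>0$. In particular, if $L/k_t(n)\to\infty$, then $Z^*(n)/Z^A(n)\to1$ in probability.*

**Proof.** Expand $E\operatorname{tr}\bar P^\tau$ over closed walks of length $\tau\le t$. A walk that uses some pair exactly once contributes 0. Every other walk visits at most $\tau/2+1$ items and contributes at most 1. Since $\tau$ is even,

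$$
E\|\bar P\|^\tau\le E\operatorname{tr}\bar P^\tau\le\tau^\tau n^{\tau/2+1}.
$$

Apply Markov's inequality and (2). □

### 2.2 Bounded variables with prescribed cumulants

In Sections 2.2 and 2.3, implicit constants depend only on $t$, and $n$ is sufficiently large.

An *edge* is a pair of distinct elements of $[n]=\{1,\dots,n\}$. A *graph* is a non-empty finite multiset of edges, and it is *simple* if no edge is repeated. We write $S+T$ for the sum of multisets, $V(S)$ for the set of vertices covered by $S$, and $v(S)=|V(S)|$.

A *split* of $S$ is a decomposition $S=S_1+S_2$ into non-empty parts. Let $h(S)$ be the minimum of 2 and of the numbers $|V(S_1)\cap V(S_2)|$ over all splits. We call $S$ *separable* if $h(S)<2$. A non-separable simple graph is either a single edge or 2-connected. Define

$$
\rho(S)=n^{(h(S)-v(S))/2}.
$$

Let $\mathcal S$ be the set of simple graphs on $[n]$ with at most $t$ edges. On $\mathcal S$ we have $n^{-t}\le\rho\le1$.

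**Lemma 1.**

*(a) If the simple graphs $U$ and $U'$ share an edge, then $\rho(U)\rho(U')\le\rho(U\cup U')$.*

*(b) Let $Q,R,R'$ be graphs and let $d=|V(Q)\setminus V(R+R')|$. Then*

$$
n^d\rho(Q+R)\rho(Q+R')\le\rho(R+R').
$$

**Proof.** (a) We have $v(U\cup U')\le v(U)+v(U')-2$. Because of the common edge, every split of $U\cup U'$ induces a split of $U$ or of $U'$. Hence $h(U\cup U')\ge\min(h(U),h(U'))\ge h(U)+h(U')-2$.

(b) Let $X$ be the set of vertices covered by at least two of $Q,R,R'$. Counting vertex by vertex gives

$$
v(Q+R)+v(Q+R')-v(R+R')-2d=|X|.
$$

So we must show that

$$
h(Q+R)+h(Q+R')\le|X|+h(R+R').\tag{3}
$$

The left side is at most $|X|+2$, since $h(Q+R)\le|V(Q)\cap V(R)|\le|X|$.

Now take any split $R+R'=T_1+T_2$ and put $Y=V(T_1)\cap V(T_2)$. Let $R_i$ and $R_i'$ be the parts of $R$ and $R'$ in $T_i$. All of $R,R',T_1,T_2$ are non-empty. After exchanging $T_1$ and $T_2$ if necessary, we may therefore assume that $R_1$ and $R_2'$ are non-empty. The sets

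$$
\partial=V(R_1)\cap V(Q+R_2),\qquad\partial'=V(R_2')\cap V(Q+R_1')
$$

have sizes at least $h(Q+R)$ and $h(Q+R')$, respectively. Their union lies in $X\cup Y$, and their intersection lies in $X\cap Y$. Thus $|\partial|+|\partial'|\le|X|+|Y|$, which proves (3). □

Choose a *root* $e(S)\in S$ for every $S\in\mathcal S$. If $S$ is 2-connected, choose it so that deleting its two endpoints leaves a connected graph.

Such an edge exists. Take any vertex $a$. If $S-a$ has no cut vertex, take any neighbour $b$ of $a$. Otherwise an end block of $S-a$ contains a neighbour $b$ of $a$ that is not a cut vertex of $S-a$, because $S$ itself has no cut vertex. In both cases $\{a,b\}$ is suitable.

For a real vector $\theta=(\theta_S)_{S\in\mathcal S}$ put $\|\theta\|=\max_S|\theta_S|/\rho(S)$. Given independent standard normal variables $G_e$, define

$$
X_e=\sum_{S:\,e(S)=e}\theta_S\,G^{S\setminus\{e\}},\qquad M_e=G_e+zX_e.
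$$

The joint cumulants of the $M_e$ are polynomials in $z$, so they are also defined for complex $z$.

**Lemma 2.** *There is a constant $C$ with the following property. Let $\|\theta\|\le1$ and $|z|\le1$. Let $e_1,\dots,e_s$ be edges, not necessarily distinct, and let $U$ be the simple graph they form. Then*

$$
|\operatorname{cum}(M_{e_1},\dots,M_{e_s})|\le(2s)^{Cs}\rho(U).\tag{4}
$$

*If $s\ge3$, then also*

$$
|\operatorname{cum}(M_{e_1},\dots,M_{e_s})|\le(2s)^{Cs}n^{-s/(6t)}.\tag{5}
$$

**Proof.** For $s=1$ the cumulant is $z\theta_{\{e_1\}}$, so assume $s\ge2$. Expand by multilinearity. In each *slot* $i\in\{1,\dots,s\}$ we select a monomial $G^{F_i}$ of $M_{e_i}$. Let $H_i$ be $F_i$ together with an additional copy of $e_i$, called its root. Then $H_i$ is either a member of $\mathcal S$ with root $e_i$ or a doubled edge. In both cases the coefficient of the monomial has modulus at most $\rho(H_i)$.

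A *diagram* is such a selection together with a matching as in Theorem 1. Roots are not matched. Call a vertex of the diagram *fixed* if it lies in $V(U)$, and *free* otherwise. There are at most $2ts$ free vertices and at most $ts$ matched edges. Hence, up to renaming the free vertices, there are at most $(2s)^{Cs}$ diagrams. A class of diagrams with $w$ free vertices contributes at most

$$
W=n^w\prod_{i=1}^s\rho(H_i)
$$

in modulus. It remains to bound $W$.

For (4), order the slots so that each slot after the first is matched to an earlier one. Let $T_j$ consist of the roots of the first $j$ slots and of those edges of $F_1,\dots,F_j$ that are matched to slots after $j$. Then $T_1=H_1$, and $T_s$ is the multiset of all roots, so $\rho(T_s)\le\rho(U)$.

Let $Q$ be the set of edges along which slot $j$ is matched to earlier slots. We can write

$$
T_{j-1}=Q+R,\qquad H_j=Q+R',\qquad T_j=R+R'.
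$$

Here $Q$ is non-empty by the choice of the order, and $R,R'$ are non-empty because they contain roots. Lemma 1(b) gives $n^{d_j}\rho(T_{j-1})\rho(H_j)\le\rho(T_j)$, where $d_j$ counts the vertices of $T_{j-1}+H_j$ that are missing from $T_j$. Every free vertex disappears in at least one step, so $w\le\sum_jd_j$. Multiplying the inequalities yields $W\le\rho(U)$.

For (5), call the vertices of $H_i$ outside $e_i$ the *inner* vertices of slot $i$. Let $d(u)$ be the number of slots in which $u$ is inner. A free vertex is inner in every slot that covers it. Its edges are matched, so it has $d(u)\ge2$. We have

$$
-2\log_nW=\sum_{u\text{ free}}(d(u)-2)+\sum_{u\text{ fixed}}d(u)+\sum_{i=1}^s(2-h(H_i)).\tag{6}
$$

Call slot $i$ *good* if $H_i$ is non-separable and all its inner vertices are free with $d(u)=2$. Otherwise call it *bad*. Since $d-2\ge d/3$ for $d\ge3$, the right side of (6) is at least one third of the number of bad slots.

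A good slot is matched to only one other slot. This is clear for a doubled edge. Otherwise $H_i$ is 2-connected, because an empty $F_i$ cannot occur in a connected diagram. Each inner vertex is then covered by exactly one other slot, and all edges at that vertex are matched to this slot. Adjacent inner vertices give the same slot. The inner vertices induce a connected graph by the choice of the root, and every edge of $F_i$ has an inner endpoint. This proves the assertion.

As the diagram is connected and $s\ge3$, every good slot is therefore matched to a bad one. A bad slot is matched to at most $t-1$ others. Hence at least $s/t$ slots are bad, and (6) gives $W\le n^{-s/(6t)}$. □

The variables $M_e$ are unbounded. The second estimate allows us to pass to their sines without losing the first. For $T\in\mathcal S$ define

$$
\Psi_T(\theta)=\operatorname{cum}\big(\sin(G_e+X_e):e\in T\big).
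$$

**Lemma 3.** *If $\|\theta\|\le1$ and $0<\varepsilon\le1/2$, then for all $T\in\mathcal S$,*

$$
\Psi_T(\varepsilon\theta)=\varepsilon\,\mathrm e^{-|T|/2}\theta_T+O\big((\varepsilon^2+n^{-t})\rho(T)\big).
$$

**Proof.** Let $J=2\lceil\log^2n\rceil$. For a multi-index $\alpha=(\alpha_e)_{e\in T}$, let $\kappa_\alpha$ be the joint cumulant in which $M_e$ occurs $\alpha_e$ times. For $\emptyset\ne U\subseteq T$ and $\omega\in\mathbb C^T$ put

$$
\Lambda_U(\omega)=\sum_{\operatorname{supp}\alpha=U,\ |\alpha|\le J}\frac{\kappa_\alpha\,\omega^\alpha}{\alpha!}.
$$

Let $|z|\le1$ and $|\omega_e|\le2$ for all $e$. By (4), the terms of order at most $12t^2$ contribute $O(\rho(U))$. By (5), the terms of a given order $s$ with $12t^2<s\le J$ contribute at most $n^{-s/(12t)}$, and these bounds sum to $O(n^{-t})$. Hence

$$
\Lambda_U(\omega)=O(\rho(U)).\tag{7}
$$

Let $z\in[-1,1]$, let $\sigma\in\{0,\pm1\}^T$ and put $Y=\sum_e\sigma_eM_e$. The entire function $g(\zeta)=\exp\big(\sum_U\Lambda_U(\zeta\sigma)\big)$ is $O(1)$ on $|\zeta|\le2$. Its Taylor coefficients therefore satisfy $g_j=O(2^{-j})$. By (1), $g_j=E[Y^j]/j!$ for $j\le J$. Since $J$ is even, Taylor's formula gives

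$$
\Big|E\,\mathrm e^{\mathrm iY}-\sum_{j<J}g_j\mathrm i^j\Big|\le\frac{E[Y^J]}{J!}=O(2^{-J}).
$$

Thus $E\,\mathrm e^{\mathrm iY}=g(\mathrm i)+O(2^{-J})$.

Now fix $\sigma\in\{\pm1\}^T$ and put $f_U=\exp(\Lambda_U(\mathrm i\sigma))-1$, so that $f_U=O(\rho(U))$ by (7). Apply the last estimate with $\sigma$ set to zero outside a subset $B\subseteq T$. This gives

$$
E\prod_{e\in B}\mathrm e^{\mathrm i\sigma_eM_e}=\prod_{\emptyset\ne U\subseteq B}(1+f_U)+O(2^{-J}).\tag{8}
$$

We expand the product as in the Mayer expansion (see Ruelle (1969)). Let $\varphi_\sigma(B)=\sum_{\mathcal U}\prod_{U\in\mathcal U}f_U$, where $\mathcal U$ runs over the connected hypergraphs with ground set $B$. For a one-element set this means $\varphi_\sigma(\{e\})=1+f_{\{e\}}$.

Grouping hypergraphs by their components shows that the product in (8) equals $\sum_\pi\prod_{B'\in\pi}\varphi_\sigma(B')$, summed over the partitions $\pi$ of $B$. Compare this with (1). Since a cumulant is a fixed polynomial in the moments,

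$$
\operatorname{cum}(\mathrm e^{\mathrm i\sigma_eM_e}:e\in T)=\varphi_\sigma(T)+O(2^{-J}).
$$

Repeated use of Lemma 1(a) gives $\varphi_\sigma(T)=O(\rho(T))$, and this bound also holds for complex $|z|\le1$.

Put $\psi(z)=\Psi_T(z\theta)$ and

$$
\tilde\psi(z)=\sum_{\sigma\in\{\pm1\}^T}\varphi_\sigma(T)\prod_{e\in T}\frac{\sigma_e}{2\mathrm i}.
$$

By multilinearity, $\psi=\tilde\psi+O(2^{-J})$ on $[-1,1]$. The function $\tilde\psi$ is entire and is $O(\rho(T))$ on the unit disc. Cauchy's estimate gives

$$
\tilde\psi(z)=\tilde\psi(0)+z\tilde\psi'(0)+O(|z|^2\rho(T))\qquad(|z|\le1/2).\tag{9}
$$

It remains to identify the first two coefficients. The variables $\sin G_e$ are independent and centred. Hence $\psi(0)=0$, and multilinearity together with (1) gives

$$
\psi'(0)=\sum_{e\in T}E\Big[X_e\cos G_e\prod_{f\in T\setminus\{e\}}\sin G_f\Big]=\mathrm e^{-|T|/2}\theta_T.
$$

Here only $e=e(T)$ and the monomial with $S=T$ contribute, and we used $E\cos G_e=E[G_e\sin G_e]=\mathrm e^{-1/2}$.

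Moreover $E[X_e^2]\le\sum_{S\ni e}n^{2-v(S)}=O(1)$, so $\psi''=O(1)$. Comparing $\psi$ and $\tilde\psi$ at $z=0$ and at $z=n^{-2t}$ yields $\tilde\psi(0)=O(2^{-J})$ and $\tilde\psi'(0)=\psi'(0)+O(n^{-2t})$. The lemma follows from (9) and $\rho(T)\ge n^{-t}$. □

**Theorem 3.** *For every $t\ge2$ and $\delta\in(0,1]$ there is an $\eta>0$ such that the following holds for all sufficiently large $n$. Given any real numbers $y_S$ with $|y_S|\le\eta\rho(S)$ for $S\in\mathcal S$, there are random variables $N_e\in[-\delta,\delta]$ with*

$$
\operatorname{cum}(N_e:e\in S)=y_S\qquad\text{for all }S\in\mathcal S.
$$

**Proof.** On the box $\{\|\theta\|\le\varepsilon\}$ consider the continuous map with coordinates

$$
\Phi_S(\theta)=\theta_S-\mathrm e^{|S|/2}\big(\Psi_S(\theta)-\delta^{-|S|}y_S\big).
$$

By Lemma 3, $\|\Phi(\theta)\|=O(\varepsilon^2+n^{-t}+\delta^{-t}\eta)$. Choose first $\varepsilon$ and then $\eta$ small enough. For large $n$, the map $\Phi$ then sends the box into itself. By Brouwer's theorem it has a fixed point $\theta$. For this $\theta$, take $N_e=\delta\sin(G_e+X_e)$. □

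### 2.3 Hiding a clique

**Theorem 4.** *For every $t\ge2$ and $q\in(0,1)$ there is a $\gamma>0$ such that, for all sufficiently large $n$, there are a random graph on $[n]$ and a random set $K\subseteq[n]$ with the following properties:*

1. *Every edge is present with probability $q$, and any $t$ edges are independent.*
2. *$K$ is always a clique of the graph.*
3. *The vertices belong to $K$ independently, each with probability $\gamma k_t(n)/n$.*

**Proof.** Let $p=\gamma_0k_t(n)/n$ for a small constant $\gamma_0\le1/2$. Note that $p\le\gamma_0$. Give every vertex two labels $x_v,\chi_v\in\{0,1\}$, all independent, with $P[x_v=1]=p$ and $P[\chi_v=1]=q$. Put $K=\{v:x_v=\chi_v=1\}$. Then property 3 holds with $\gamma=q\gamma_0$. Define

$$
\Pi_{uv}=\begin{cases}1-q&\text{if }\chi_u=\chi_v=1,\\-q&\text{if }\chi_u=\chi_v=0,\\0&\text{otherwise,}\end{cases}
\qquad\qquad\xi_v=\frac{x_v-p}{1-p}.
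$$

We write $E_x$ for the expectation over $x$ with $\chi$ fixed.

*Step 1: Choice of the cumulants.* For $S\in\mathcal S$ we define, by induction on $|S|$, numbers $y_S$ that depend only on the labels in $V(S)$. Write

$$
m_S=\sum_\pi\prod_{U\in\pi}y_U=y_S+r_S,
$$

where $\pi$ runs over the partitions of $S$. The term $r_S$ involves only proper subsets of $S$. Call $S$ *small* if $|S|\le\tau/2$.

For a single edge put $y_{uv}=\Pi_{uv}\xi_u\xi_v$. If $|S|\ge2$ and $S$ is separable or $v(S)>\tau$, put $y_S=0$. In all other cases put

$$
y_S=\begin{cases}a_S&\text{if }x=0\text{ on }V(S),\\ b_{S,v}&\text{if }v\text{ is the only vertex of }V(S)\text{ with }x_v=1,\\0&\text{otherwise.}\end{cases}\tag{10}
$$

Here $b_{S,v}=0$ if $S$ is not small, while for small $S$

$$
b_{S,v}=-\frac{E_x[r_Sx_v]}{p(1-p)^{v(S)-1}}.
$$

In both cases

$$
a_S=-\frac{E_x[r_S]+p(1-p)^{v(S)-1}\sum_{v\in V(S)}b_{S,v}}{(1-p)^{v(S)}}.
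$$

These choices give $E_xm_S=0$. For small $S$ they also give $E_x[m_Sx_v]=0$. In other words, they remove the lowest terms of the decomposition of Hoeffding (1948).

*Step 2: Cancellation.* We claim that

$$
E_x[m_S\mid x_v]=0\quad\text{for all small }S\text{ and all }v,\tag{11}
$$

$$
E\,m_S=0\quad\text{for all }S\in\mathcal S.\tag{12}
$$

We use induction on $|S|$. For single edges both statements follow from $E\xi_v=0$. For the graphs treated in (10) they hold by construction.

Suppose that $S$ is separable. Take a split $S=S_1+S_2$ whose parts share at most one vertex, with $|S_1|\le|S_2|$. Then $S_1$ is small. Every subset of $S$ that meets both parts is separable and has $y=0$. Therefore $m_S=m_{S_1}m_{S_2}$.

By (11) for $S_1$, the conditional mean of $m_{S_1}$ given the labels in $V(S_2)$ is zero. This proves (12), and it proves (11) for $v\in V(S_2)$. If $S$ is small, then so is $S_2$, and exchanging the two parts proves (11) for $v\in V(S_1)$. For $v\notin V(S)$, statement (11) only says that $E_xm_S=0$.

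In the remaining case $S$ is 2-connected and $\tau<v(S)\le|S|\le t$. Then $t$ is odd and $S$ is a cycle of length $t$, so it is not small. All its proper subsets with at least two edges are separable. Hence $m_S=\prod_{e\in S}\Pi_e\prod_{v\in V(S)}\xi_v^2$. The two products are independent, and

$$
E\prod_{e\in S}\Pi_e=q^t(1-q)^t+(1-q)^t(-q)^t=0.
$$

This completes the induction.

*Step 3: Size of the cumulants.* We claim that

$$
|y_S|=O\Big(\prod_{v\in V(S)}(x_v+p)\Big).\tag{13}
$$

This holds for single edges. Suppose that it holds for the proper subsets of $S$. In each partition of $S$, every vertex is covered by at least one block, and $x_v+p\le2$. So $r_S$ also satisfies the bound (13), and $E_x|r_S|=O(p^{v(S)})$. It follows that

$$
b_{S,v}=O(p^{v(S)-1}),\qquad a_S=O(p^{v(S)}),
$$

which proves (13).

Now let $S$ be one of the graphs treated in (10) and write $j=v(S)$. Then $3\le j\le\tau$ and $\rho(S)=n^{1-j/2}$. Hence

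$$
p^j/\rho(S)=\gamma_0^j\,n^{j/\tau-1}\le\gamma_0.
$$

If $S$ is small, then $j\le|S|\le\tau/2$, and so

$$
p^{j-1}/\rho(S)=\gamma_0^{j-1}n^{(j-1)/\tau-1/2}\le\gamma_0.
$$

Call an edge *internal* if both endpoints have $x=1$. Every other edge satisfies $|y_e|\le2p\le2\gamma_0$. Altogether, for all values of the labels, $|y_S|=O(\gamma_0\rho(S))$ unless $S$ is a single internal edge.

*Step 4: The graph.* Let $\delta=\min(q,1-q)$. Take $\gamma_0$ so small that the last bound is at most $\eta\rho(S)$, with $\eta$ from Theorem 3. Given the labels, apply that theorem to the numbers $y_S$, with $y_e$ replaced by 0 for internal edges. Then overwrite $N_e$ by $\Pi_e$ on every internal edge.

The resulting variables have conditional cumulants $y_S$ for all $S\in\mathcal S$:

- If $S$ has no internal edge, nothing was changed.
- If $S$ is a single internal edge $e$, then $N_e=\Pi_e=y_e$.
- If $|S|\ge2$ and $S$ contains an internal edge, the cumulant vanishes because one argument is constant. Also $y_S=0$, because two vertices of $S$ have $x=1$.

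By (1) and (12), $E\prod_{e\in S}N_e=0$ for all $S\in\mathcal S$.

Finally, given the labels and the $N_e$, include the edges independently with probabilities $q+N_e\in[0,1]$. All edges inside $K$ receive probability 1, which is property 2. The edge indicators $B_e$ satisfy

$$
E\prod_{e\in S}(B_e-q)=0\qquad(1\le|S|\le t).
$$

These identities determine the joint law of any $t$ indicators, and it is that of independent Bernoulli variables with mean $q$. □

The order of the clique is optimal. A clique of size $k$ forces $\|\bar P\|\ge(1-q)(k-1)$. By Theorem 2, in any graph with property 1, a clique of size at least $Ck_t(n)+1$ has probability at most $(\tau/((1-q)C))^\tau$.

### 2.4 The threshold

**Theorem 5.** *Let $t\ge4$, let $D$ be a distribution on $[0,1]$ that is not a point mass, and let $L=L(n)\le n$ tend to infinity. The following are equivalent:*

*(a) $Z^*(n)/Z^A(n)\to1$ in probability for every sequence of $t$-wise instances with profit law $D$ in which the largest feasible number of items is $L$.*

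*(b) $L/k_t(n)\to\infty$.*

*Moreover, let $\beta>\mu$ satisfy $D([\beta,1])>0$. Then there is a $\gamma'>0$ such that, if $L\le\gamma'k_t(n)$, some sequence of these instances has $Z^*(n)/Z^A(n)\ge\beta/\mu-o(1)$ with probability tending to 1.*

**Proof.** Theorem 2 shows that (b) implies (a). If (b) fails, pass to a subsequence on which $L=O(k_t(n))$. In particular, $L=O(n^{3/4})$.

A number $\beta$ as in the statement exists because $D$ is not a point mass, and $q=D([\beta,1])$ lies in $(0,1)$. Take the graph of Theorem 4. Given the graph, draw the profits independently: from $D$ conditioned on $[\beta,1]$ for edges, and from $D$ conditioned on $[0,\beta)$ for non-edges. These profits have law $D$ and are $t$-wise independent. Use unit weights and capacity $L$.

Pairwise independence gives

$$
Z^A(n)=\mu L^2/2+O_P(L),\qquad\|\bar P\mathbf 1\|_2=O_P(n),\tag{14}
$$

where $O_P$ and $o_P$ denote orders in probability.

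Let $\gamma'=\gamma/2$ and $k=\min(L,\lfloor\gamma'k_t(n)\rfloor)$. With probability tending to 1, the set $K$ contains a set $I$ of size $k$. Write $I^c=[n]\setminus I$, and let $\bar P(A,B)$ be the sum of the entries of $\bar P$ in $A\times B$. By (14) and the Cauchy–Schwarz inequality,

$$
\bar P(I,I^c)=O_P(n\sqrt k+k^2),\qquad\bar P(I^c,I^c)=O_P(n^{3/2}+k^2).
$$

Extend $I$ to a set $I'$ of size $L$ by adding uniformly random items. The average of $\bar P(I',I')$ over this choice is

$$
\bar P(I,I)+O(L/n)\,\bar P(I,I^c)+O(L^2/n^2)\,\bar P(I^c,I^c)\ \ge\ (\beta-\mu)k(k-1)-o_P(L^2).
$$

Some choice of $I'$ is at least as good as the average. Together with (14), this gives

$$
\frac{Z^*(n)}{Z^A(n)}\ge1+\frac{\beta-\mu}{\mu}\Big(\frac kL\Big)^2-o_P(1).
$$

The quotient $k/L$ is bounded away from 0, so (a) fails. If $L\le\gamma'k_t(n)$, then $k=L$, which proves the last assertion. □

**Remark 1.** The lower bound does not rely on ties. The weights $w_i=1-(n-i)/n^3$ are distinct and give the same feasible sets and the same heuristic solution. By scaling, all results also hold for profits and weights in any fixed interval $[0,M]$.

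**Remark 2.** The construction proves existence for fixed $t$. We do not claim that these instances can be sampled efficiently or that they are computationally hard.

## 3 QKP-Instances

### 3.1 Classical instances

In the scheme of Gallo et al. (1980) with density $\Delta$, a quadratic profit is 0 with probability $1-\Delta$ and otherwise uniform on $\{1,\dots,100\}$. The weights are independent and uniform on $\{1,\dots,50\}$.

Fix $t\ge4$ and use the profits from the proof of Theorem 5 with $\beta=100$ and $q=\Delta/100$. Draw the weights and linear profits in the classical way, independently of the quadratic profits. Any $t$ quadratic profits, together with all weights and linear profits, then have exactly the classical joint law.

Let the capacity be an integer $c\to\infty$ with $c\le\gamma k_t(n)/100$. With probability tending to 1, the set $K$ contains $c$ items of weight 1, and all their pairs have profit 100. Since $\mu=101\Delta/2$,

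$$
\frac{Z^*(n)}{Z^A(n)}\to\frac{200}{101\Delta}\qquad\text{in probability.}
$$

### 3.2 Densest-$k$ subgraph and hidden clique instances

The densest-$k$ subgraph instances of Pisinger et al. (2007) have unit weights, and their profits are the edge indicators of $G(n,q)$. Replace $G(n,q)$ by the graph of Theorem 4 and take $c=\lfloor\gamma k_t(n)/2\rfloor$. No set of $t$ profits changes its law. Nevertheless, as for Schauer's hidden clique instances, the optimum equals $\binom c2$ with probability tending to 1. The ratio $Z^*(n)/Z^A(n)$ tends to $1/q$ in probability.

### 3.3 Instances with linear capacity

We return to the setting of Schauer's two theorems. They turn out to need different amounts of independence. The examples use two standard devices, random sign switching and Paley matrices.

**Theorem 6.** *Consider sequences of $t$-wise instances with capacity $\lambda n$, where $\lambda\in(0,1]$ is constant.*

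*(a) If $t\ge4$, then $Z^*(n)/Z^A(n)\to1$ in probability. This can fail for $t=3$.*

*(b) If $t\ge6$, then $Z^*(n)/Z^A(n)\to1$ almost surely, however the instances for different $n$ are coupled. This can fail for $t=5$.*

**Proof.** We have $L\ge\lfloor\lambda n\rfloor$. For fixed $\varepsilon>0$, Theorem 2 bounds $P[\|\bar P\|\ge\varepsilon n]$ by $O(n^{-1})$ if $t\ge4$ and by $O(n^{-2})$ if $t\ge6$. The positive statements follow from (2) and the Borel–Cantelli lemma.

For the examples take unit weights and $\lambda=1/2$. Given a symmetric matrix $W$ with off-diagonal entries $\pm1$, put

$$
A_{ij}=\sigma_0\sigma_i\sigma_jW_{\pi(i)\pi(j)},\qquad P_{ij}=(1+A_{ij})/2.
$$

Here $\sigma_0,\dots,\sigma_n$ are uniform signs and $\pi$ is a uniform permutation, all independent. The product of the $A_e$ over a simple graph has mean zero unless its number of edges and all its degrees are even. Among simple graphs with at most five edges, this leaves only the 4-cycle.

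First let $W$ be the all-ones matrix. The profits are then 3-wise independent. If $\sigma_0=1$, the larger sign class is a clique with at least $L$ items, whereas $Z^A(n)=(\frac12+o_P(1))\binom L2$. So the ratio exceeds $3/2$ with probability at least $1/2-o(1)$. This proves (a).

For (b), let $n$ be large and choose a prime $r\equiv1\pmod4$ with $n\le r\le3n/2$. Let $W'$ be an $n\times n$ principal submatrix of the Paley matrix of order $r$. It has zero diagonal and norm at most $\sqrt r$, so $\operatorname{tr}(W')^4\le rn(n-1)$. Closed 4-walks that are not cycles contribute exactly $n(n-1)(2n-3)$ to this trace. Hence the average product over 4-cycles equals $-g$, where

$$
1\ge g\ge\frac{2n-3-r}{(n-2)(n-3)}\ge\frac1{3n}.
$$

Use the all-ones matrix with probability $g/(1+g)\ge1/(6n)$, and use $W'$ otherwise. Products over 4-cycles now have mean zero as well, so the profits are 5-wise independent. The ratio exceeds $3/2$ with probability $\Omega(1/n)$. If the instances for different $n$ are independent, the second Borel–Cantelli lemma shows that almost surely this happens infinitely often. □

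## References

N. Alon, O. Goldreich, and Y. Mansour. Almost $k$-wise independence versus $k$-wise independence. *Information Processing Letters*, 88(3):107–110, 2003.

N. Alon and A. Nussboim. $k$-wise independent random graphs. In *Proceedings of the 49th IEEE Symposium on Foundations of Computer Science*, 2008. arXiv:0804.1268.

Z. Füredi and J. Komlós. The eigenvalues of random symmetric matrices. *Combinatorica*, 1(3):233–241, 1981.

G. Gallo, P.L. Hammer, and B. Simeone. Quadratic knapsack problems. *Mathematical Programming Studies*, 12:132–149, 1980.

D.S. Hochbaum, P. Baumann, O. Goldschmidt, and Y. Zhang. A fast and effective breakpoints heuristic algorithm for the quadratic knapsack problem, 2024. arXiv:2408.12183.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19(3):293–325, 1948.

V.P. Leonov and A.N. Shiryaev. On a method of calculation of semi-invariants. *Theory of Probability and its Applications*, 4(3):319–329, 1959.

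R. O'Donnell and Y. Zhao. On closeness to $k$-wise uniformity. In *Proceedings of APPROX/RANDOM*, 2018.

G. Peccati and M.S. Taqqu. *Wiener Chaos: Moments, Cumulants and Diagrams*. Springer, 2011.

D. Pisinger, A.B. Rasmussen, and R. Sandvik. Solution of large quadratic knapsack problems through aggressive reduction. *INFORMS Journal on Computing*, 19:280–290, 2007.

D. Ruelle. *Statistical Mechanics: Rigorous Results*. Benjamin, 1969.

J. Schauer. Asymptotic behaviour of the quadratic knapsack problem. Optimization Online, preprint 5038, 2015.
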